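\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Rr}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\hp}{\widehat{p}}
\newcommand{\hd}{\widehat{d}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\hs}{\widehat{\sigma}}
\newcommand{\hT}{\widehat{T}}
\newcommand{\hI}{\widehat{I}}
\newcommand{\hG}{\widehat{G}}
\newcommand{\hw}{\widehat{w}}
\newcommand{\hb}{\widehat{b}}
\newcommand{\hq}{\widehat{q}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Uniform Validity of Post-Selection Inference under Partial Identification: A Short Proof}
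\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a policy is chosen by comparing estimated welfare bounds, a confidence interval for its welfare must account for the choice. Han and McCloskey propose conditional, projection and hybrid intervals for this problem and establish their uniform asymptotic validity. This paper gives a short, self-contained proof of all three guarantees. Replacing one standardized component of a Gaussian vector by an independent copy leaves the law of the vector unchanged. Because of this, the only regularity the proof needs is that a normal density is bounded, and the truncation limits never have to be analyzed. The paper also corrects the level in the equation for the upper hybrid bound.
\end{abstract}

\section{Introduction}\label{sec:intro}

A policymaker who can only bound the welfare of each available policy may choose one by comparing estimates of the bounds, and then ask how good that policy is. Standard confidence intervals (CIs) do not answer the question, since the data have selected both the policy and the component that attains each bound. \citet{HM24}, henceforth HM, construct three CIs that do. Their main result (Theorems 6.1--6.3 there) is that these CIs cover the identified set asymptotically, uniformly over a large class of data-generating processes (DGPs). The class places no bound on the parameter and allows singular covariance matrices.

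For an exactly normal estimator with known covariance, conditional coverage follows from the probability integral transform \citep{LSST16}. The difficulty lies in passing, uniformly, to an approximately normal estimator with estimated covariance. The established method is that of \citet{AKM24} and \citet{McC24}. It extracts subsequences along which the nuisance parameters converge, possibly to infinity, finds the limiting law of the truncation limits, and carries this law through the truncated normal distribution function. HM refer to those two papers for the central steps.

The present paper replaces those steps with two observations. First, the normal mass of the truncation set is the probability that a redrawn copy of the estimator is selected. In the Gaussian model the copy has the same law as the original, so it is no more likely than the original to lie near a selection boundary. Second, once the denominator of the pivot is cleared, an error of $\varepsilon$ in the resulting statistic costs at most $\varepsilon$ in coverage, however small the denominator is. Together these give Lemma \ref{lem:key}, which yields the conditional theorem. The same lemma, with one more row in the selection matrix, yields the hybrid theorem. The only outside tools are two textbook facts about weak convergence.

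Several ingredients are borrowed. The decomposition of the estimator into a statistic and an independent residual is that of \citet{LSST16}. Projection intervals follow the simultaneous approach of \citet{BBBZZ13}, and the hybrid construction and its accounting of error are due to \citet{AKM24}. The reduction from a bound to its selected component is HM's. Pairing a Gaussian coupling with an anti-concentration bound is a familiar device \citep[e.g.,][]{CCK14}, as is redrawing data given a sufficient statistic \citep[e.g.,][]{BJ22}. Other asymptotic results for selective pivots include \citet{TT17}, \citet{TRTW18}, \citet{DOW25}, \citet{SV25} and \citet{HN26}. My contribution is the proof of Lemma \ref{lem:key}.

Section \ref{sec:illustration} explains the argument in two dimensions. Section \ref{sec:framework} sets out the framework, and Section \ref{sec:CIs} defines the CIs and states the theorems. Appendix \ref{app:relation} compares the proof with earlier ones, and Appendix \ref{app:proofs} contains the whole proof. Appendix \ref{app:statement} justifies two points in the statements. The conditioning labels are taken to have finite range, which HM's proof uses tacitly, and the level of the upper hybrid bound is corrected. In each case an example shows that the result would otherwise be false.

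\section{The Difficulty and How It Is Avoided: An Illustration}\label{sec:illustration}

Throughout, $\nu$ is the standard normal law. Suppose that $(X_1,X_2)$ is close to a centered normal vector $(\xi_1,\xi_2)$ with unit variances and correlation $\rho$, estimated by $\widehat\rho$. A lower confidence bound for the mean of the first coordinate is reported when $X_2\le w$. The truncation set is
\[
\hI=\{t: X_2+\widehat\rho\,(t-X_1)\le w\},
\]
and the bound fails when $\nu(\hI\cap(X_1,\infty))/\nu(\hI)\le\alpha$.

\subsection{Why Are the Truncation Limits Awkward?}

The endpoint of $\hI$ is $X_1+(w-X_2)/\widehat\rho$. It is an upper limit if $\widehat\rho>0$, a lower limit if $\widehat\rho<0$, and absent if $\widehat\rho=0$. A uniform result must allow $\rho$ to drift to zero and $w$ to drift to infinity, and then the estimated endpoint need not be near its Gaussian counterpart. The denominator $\nu(\hI)$ must be controlled as well.

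\subsection{Redrawing the Statistic}

Let $I$ be the Gaussian counterpart of $\hI$, and let $\tau\sim\nu$ be an independent draw. Whether $\tau\in I$ is decided by the sign of $w-\xi_2-\rho(\tau-\xi_1)$. This variable is normal with variance $(1-\rho^2)+\rho^2=1$, whatever the values of $\rho$ and $w$. A small perturbation rarely changes its sign, so the symmetric difference of $\hI$ and $I$ has small expected $\nu$-mass. Nothing more is needed, because the failure event can be written without a denominator, as $\nu(\hI\cap(X_1,\infty))-\alpha\nu(\hI)\le0$.

\section{General Inference Framework}\label{sec:framework}

Let $\cD$ be a finite set of policies, $\hp$ an estimator of $p\in\Rr^k$, and $\cD(\hp)\subseteq\cD$ the selected set. The following are HM's Assumptions 4.1--4.3.

\begin{assumption}\label{ass:bounds}
The welfare of each $d\in\cD$ lies between
\[
L(d)=\max_{1\le j\le J_L}\{\tilde\ell_{d,j}+\ell_{d,j}p\}
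\quad\text{and}\quad
U(d)=\min_{1\le j\le J_U}\{\tilde u_{d,j}+u_{d,j}p\},
\]
where the intercepts and the nonzero row vectors $\ell_{d,j}$ and $u_{d,j}$ are known constants.
\end{assumption}

Substituting $\hp$ for $p$ gives $\widehat L(d)$ and $\widehat U(d)$. Let $\widehat j_L(d)$ and $\widehat j_U(d)$ be indices that attain them.

\begin{assumption}\label{ass:cells}
For $M\in\{L,U\}$ and $d\in\cD$ there is a label $\widehat\gamma_M(d)$, with values in a fixed finite set, such that for all $j$ and $\gamma$,
\[
\{d\in\cD(\hp),\ \widehat j_M(d)=j,\ \widehat\gamma_M(d)=\gamma\}
=\{A^M(d,j,\gamma)\hp\le c^M(d,j,\gamma)\}\quad\text{almost surely}
\]
for a nonrandom matrix $A^M(d,j,\gamma)$ and vector $c^M(d,j,\gamma)$.
\end{assumption}

I call these events \emph{cells}. The next assumption is needed only for the hybrid CI.

\begin{assumption}\label{ass:single}
Almost surely, $\cD(\hp)$ has exactly one element, $\hd$.
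\end{assumption}

\section{Construction and Validity of the Confidence Intervals}\label{sec:CIs}

\subsection{Assumptions on the DGP}

A sample of size $n$ has law $\PP\in\cP_n$. This law determines $p=p(\PP)$ and a covariance matrix $\Sigma=\Sigma(\PP)$, which has a positive semidefinite estimator $\hS$. Put $X=\sqrt n(\hp-p)$, and let $BL_1$ be the set of $1$-Lipschitz functions from $\Rr^k$ to $[-1,1]$. The following are HM's Assumptions 6.1--6.3.

\begin{assumption}\label{ass:normal}
With $\xi\sim\cN(0,\Sigma(\PP))$, $\ \sup_{\PP\in\cP_n}\sup_{f\in BL_1}|\EE_\PP f(X)-\EE f(\xi)|\to0$.
\end{assumption}

\begin{assumption}\label{ass:consistent}
For each $\varepsilon>0$, $\ \sup_{\PP\in\cP_n}\PP(\|\hS-\Sigma(\PP)\|>\varepsilon)\to0$.
\end{assumption}

\begin{assumption}\label{ass:variance}
There is a constant $\bar\lambda\in(0,\infty)$ such that, for all $n$ and $\PP\in\cP_n$:
\begin{enumerate}
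\item the eigenvalues of $\Sigma(\PP)$ lie in $[0,\bar\lambda]$;
\item $v\Sigma(\PP)v'\ge\|v\|^2/\bar\lambda$ whenever $v$ is one of the $\ell_{d,j}$ or $u_{d,j}$;
\item the same inequality holds whenever $v$ is a nonzero row of some $A^M(d,j,\gamma)$.
\end{enumerate}
\end{assumption}

Since $-U(d)=\max_j\{-\tilde u_{d,j}-u_{d,j}p\}$, the assumptions treat $L$ and $-U$ alike. I therefore define lower confidence bounds only. For each method, the upper bound $\widehat U(d)_{1-\alpha}$ is the negative of the lower bound with subscript $\alpha$ for $-U(d)$. All bounds are on the $\sqrt n$ scale.

\subsection{Conditional Confidence Intervals}

Let $d\in\cD(\hp)$, and write $\ell$, $\tilde\ell$, $A$ and $c$ for the coefficients that belong to its realized lower cell. Set
\[
y=\sqrt n(\tilde\ell+\ell\hp),\qquad \hs^2=\ell\hS\ell',\qquad
\cY=\Big\{s\in\Rr: A\big(\sqrt n\hp+\hS\ell'(s-y)/\hs^2\big)\le\sqrt n\,c\Big\}.
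\]
The set $\cY$ contains $y$, and solving its inequalities for $s$ gives HM's truncation interval $[\widehat{\mathcal V}_L^-,\widehat{\mathcal V}_L^+]$. With the data held fixed, define for $h\in\Rr\cup\{\infty\}$
\[
\pi_h(\mu)=\Pr\big(Y>y\ \big|\ Y\in\cY,\ Y\le\mu+h\hs\big),\qquad Y\sim\cN(\mu,\hs^2).
\]
The conditional bound $\widehat L(d)^C_\alpha$ is the solution of $\pi_\infty(\mu)=\alpha$.\footnote{If an estimated variance is zero, or a defining equation lacks a unique solution, the bound may be given any value. The proofs show that this has uniformly vanishing probability.}

\begin{theorem}\label{thm:cond}
Under Assumptions \ref{ass:bounds}, \ref{ass:cells} and \ref{ass:normal}--\ref{ass:variance}, for all $d\in\cD$ and $\alpha_1,\alpha_2\in(0,1)$,
\begin{multline*}
\liminf_{n\to\infty}\inf_{\PP\in\cP_n}
\Big[\PP\Big(\sqrt n[L(d),U(d)]\subseteq\big(\widehat L(d)^C_{\alpha_1},\widehat U(d)^C_{1-\alpha_2}\big)\ \Big|\ d\in\cD(\hp)\Big)\\
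-(1-\alpha_1-\alpha_2)\Big]\,\PP(d\in\cD(\hp))\ge0,
\end{multline*}
where the product is read as zero if $\PP(d\in\cD(\hp))=0$.
\end{theorem}

\subsection{Unconditional Confidence Intervals}

Let $q_\alpha(S)$ be the $1-\alpha$ quantile of
\begin{equation}\label{eq:max}
\max_{d,j}\frac{\ell_{d,j}S^{1/2}N}{(\ell_{d,j}S\ell_{d,j}')^{1/2}},\qquad N\sim\cN(0,I_k),
\end{equation}
and put $\hq_\alpha=q_\alpha(\hS)$. The projection bound is $\widehat L(d)^P_\alpha=y-\hq_\alpha\hs$, with $y$ and $\hs$ computed from the component $\widehat j_L(d)$. It makes no use of the cells.

\begin{theorem}\label{thm:proj}
Under Assumptions \ref{ass:bounds}, \ref{ass:normal}, \ref{ass:consistent} and Parts 1--2 of Assumption \ref{ass:variance}, for every random $\hd\in\cD$ and all $\alpha_1,\alpha_2\in(0,1)$,
\[
\liminf_{n\to\infty}\inf_{\PP\in\cP_n}
\PP\Big(\sqrt n[L(\hd),U(\hd)]\subseteq\big(\widehat L(\hd)^P_{\alpha_1},\widehat U(\hd)^P_{1-\alpha_2}\big)\Big)\ge1-\alpha_1-\alpha_2.
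\]
\end{theorem}

Given a tuning constant $\beta\in(0,\alpha)$, the hybrid bound $\widehat L(d)^H_\alpha$ is the solution of
\begin{equation}\label{eq:hybrid}
\pi_{\hq_\beta}(\mu)=\frac{\alpha-\beta}{1-\beta}.
\end{equation}

\begin{theorem}\label{thm:hybrid}
Under Assumptions \ref{ass:bounds}--\ref{ass:single} and \ref{ass:normal}--\ref{ass:variance}, for all $\alpha_1,\alpha_2\in(0,1)$ and any tuning constants $\beta_i\in(0,\alpha_i)$ for the two endpoints,
\[
\liminf_{n\to\infty}\inf_{\PP\in\cP_n}
\PP\Big(\sqrt n[L(\hd),U(\hd)]\subseteq\big(\widehat L(\hd)^H_{\alpha_1},\widehat U(\hd)^H_{1-\alpha_2}\big)\Big)\ge1-\alpha_1-\alpha_2.
\]
\end{theorem}

Five of the six bounds defined here are exactly HM's. The upper hybrid bound has the same truncation as theirs but a corrected level. Appendix \ref{app:level} gives the sharp guarantee for the level they print.

\appendix

\section{Relationship with Earlier Proofs}\label{app:relation}

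HM deduce their theorems from their Lemmas E.1--E.4. Those lemmas invoke or adapt Lemmas 5, 6 and 8 and the proof of Proposition 5 of \citet{AKM24}, Lemma 2 and the proof of Proposition 1 of \citet{McC24}, and Lemma A.1 of \citet{LSST16}. Three stages of that argument have no counterpart below.
\begin{enumerate}
\item \emph{Reduction to convergent nuisance parameters.} Here the covariance matrix, the selection probability and the scaled slack $\sqrt n(c-Ap)$ need not converge. The slack enters only as the mean of a normal variable, and the bound on a normal density does not involve the mean.
\item \emph{Convergence of the truncation limits.} Here they do not appear, so the rows of $A$ need not be sorted by the sign of their covariance with the statistic.
\item \emph{Continuity of the truncated normal distribution function in its limits.} Here an error in a difference of two masses is bounded by Markov's inequality.
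\end{enumerate}
In addition, the hybrid case is an instance of the lemma for the conditional case, so the argument is not run twice. The projection proof is the usual one.

Among related results, \citet{TT17} assume control of the width and location of the truncation interval. \citet{TRTW18} restrict the size of the scaled parameters. \citet{SV25} extend the subsequence method to unions of polyhedra. The closest in spirit is Theorem 8 of \citet{HN26}, on polynomial selection events. Its proof normalizes the coefficients of the polynomials and controls their boundaries and the normal integrals over the whole selection set, so the use of such integrals is not new here. Below, the redrawn copy controls these integrals in mean, with no study of how the set varies with the data.\footnote{My account of the last two papers rests on their statements and their own outlines of the proofs, and not on a full reading of their appendices.}

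\section{Technical Appendix}\label{app:proofs}

Fix an arbitrary sequence $\PP_n\in\cP_n$ and suppress the index $n$. It suffices to prove each theorem along this sequence, because $\PP_n$ may be chosen within $1/n$ of the infimum in question. It also suffices to bound the probability that the lower bound fails. The upper bound then follows by reflection, and the CI by adding the two failure probabilities. I write ``w.p.a.1'' for ``with probability approaching one''.

\medskip\noindent\textbf{A Gaussian counterpart.}
I use the coupling theorem of \citet{Str65}; see also \citet[Section 11.6]{Dud02}. Let $Q_1,Q_2$ be laws on $\Rr^k$ with $Q_1(B)\le Q_2(B^\delta)+\delta$ for all closed $B$, where $B^\delta$ is the closed $\delta$-neighborhood of $B$. Then some pair $(V_1,V_2)$ with these marginals has $\Pr(\|V_1-V_2\|>\delta)\le\delta$.

Choose $\delta=\delta_n\to0$, positive, with $\delta^2$ at least the supremum in Assumption \ref{ass:normal}. For large $n$ the function $(\delta-\operatorname{dist}(\cdot,B))_+$ lies in $BL_1$, and testing against it verifies the hypothesis for the law of $X$ and $\cN(0,\Sigma)$. Enlarge the probability space by drawing the second member of the pair from its conditional law given $X$. This produces
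\[
\xi\sim\cN(0,\Sigma)\quad\text{with}\quad X-\xi=o_p(1).
\]

Let $\cS$ be the compact set of symmetric matrices $S$ that have eigenvalues in $[0,2\bar\lambda]$ and satisfy $\ell_{d,j}S\ell_{d,j}'\ge\|\ell_{d,j}\|^2/(2\bar\lambda)$ for all $d,j$. It contains $\Sigma$, and it contains $\hS$ w.p.a.1. By uniform continuity,
\begin{equation}\label{eq:plugin}
g(\hS)-g(\Sigma)=o_p(1)\quad\text{for every continuous function $g$ on $\cS$.}
\end{equation}
For $\ell$ equal to any of the $\ell_{d,j}$, put
\[
\sigma=(\ell\Sigma\ell')^{1/2},\qquad b=\Sigma\ell'/\sigma,\qquad T=\ell\xi/\sigma,
\]
and define $\hs,\hb,\hT$ in the same way from $(\hS,X)$. The quantities $1/\sigma$ and $b$ are bounded and $\xi=O_p(1)$, so \eqref{eq:plugin} gives $\hb-b=o_p(1)$ and $\hT-T=o_p(1)$. Part 3 of Assumption \ref{ass:variance} has not been used so far.

\begin{lemma}\label{lem:sign}
Let $V=V_n$ be normal, with any mean and with variance at least a constant $v^2>0$. If $\widehat V-V=o_p(1)$, then $\widehat V$ and $V$ are nonzero and have the same sign w.p.a.1.
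\end{lemma}

\noindent\textbf{Proof:} For every $\varepsilon>0$,
$\PP(\widehat VV\le0)\le\PP(|V|\le\varepsilon)+\PP(|\widehat V-V|>\varepsilon)\le\varepsilon/v+o(1)$. $\blacksquare$

\begin{lemma}\label{lem:key}
Let $A$ be a fixed matrix such that $v\Sigma v'$ is bounded away from zero for each of its rows $v$. Let $w=w_n$ be any nonrandom vectors, let $\hw-w=o_p(1)$, and let $\kappa\in(0,1)$. Define
\[
\hI=\{t\in\Rr:A(X+\hb(t-\hT))\le\hw\},\qquad
\hG=\nu\big(\hI\cap(\hT,\infty)\big)-\kappa\,\nu(\hI).
\]
Then
\[
\PP(AX\le\hw,\ \hG\le0)\le\kappa\,\PP(AX\le\hw)+o(1).
\]
\end{lemma}

\noindent\textbf{Proof:} Define $I$ and $G$ in the same way from $(\xi,b,T,w)$. The residual $Z=\xi-bT$ is jointly normal with $T\sim\nu$ and uncorrelated with it, so the two are independent. Note that $I=\{t:A(Z+bt)\le w\}$ depends only on $Z$, and that $\{A\xi\le w\}=\{T\in I\}$.

Draw $\tau\sim\nu$ independently of everything else, and put
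\[
\xi^*=\xi+b(\tau-T)=Z+b\tau,\qquad X^*=X+\hb(\tau-\hT).
\]
Then $X^*-\xi^*=o_p(1)$, and \emph{$\xi^*$ has the same law as $\xi$}. Lemma \ref{lem:sign} therefore applies to each coordinate of $w-A\xi^*$, as well as to each coordinate of $w-A\xi$ and to $\tau-T\sim\cN(0,2)$. Hence, w.p.a.1,
\begin{equation}\label{eq:agree}
\begin{gathered}
\one\{\tau\in\hI\}=\one\{\tau\in I\},\qquad
\one\{\tau>\hT\}=\one\{\tau>T\},\\
\one\{AX\le\hw\}=\one\{T\in I\}.
\end{gathered}
\end{equation}
Now $G$ is the average over $\tau$ of $\one\{\tau\in I\}(\one\{\tau>T\}-\kappa)$, and likewise for $\hG$. The two integrands are bounded and agree w.p.a.1, so $\EE|\hG-G|\to0$.

For $u>0$, the points $t$ with $\nu(I\cap(t,\infty))\le u$ form an upper half-line, possibly all of $\Rr$. By continuity in $t$, the part of $I$ in this half-line has $\nu$-mass at most $u$. Fix $\varepsilon>0$, apply this given $Z$ with $u=\kappa\nu(I)+\varepsilon$, and average over $Z$ to obtain
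\[
\PP(T\in I,\ G\le\varepsilon)\le\kappa\,\PP(T\in I)+\varepsilon.
\]
Since $\PP(|\hG-G|>\varepsilon)\to0$, the last identity in \eqref{eq:agree} gives
\[
\PP(AX\le\hw,\ \hG\le0)\le\PP(T\in I,\ G\le\varepsilon)+o(1)
\le\kappa\,\PP(AX\le\hw)+\varepsilon+o(1).
\]
As $\varepsilon$ is arbitrary, the lemma follows.\footnote{Convexity plays no role. The same proof applies to a finite union of polyhedra, the setting of \citet{SV25}.} $\blacksquare$

\medskip
The last lemma is the usual monotone likelihood ratio property.

\begin{lemma}\label{lem:monotone}
Suppose that $\hs>0$ and that $y$ is interior to $\cY$. Then $\pi_h$ is a strictly increasing bijection from $(y-h\hs,\infty)$ onto $(0,1)$, and elsewhere it is zero or undefined.
\end{lemma}

\noindent\textbf{Proof:} If $\mu\le y-h\hs$, the conditioning excludes $Y>y$. Otherwise,
\[
\frac{\pi_h(\mu)}{1-\pi_h(\mu)}
=\frac{\int_{\cY\cap(y,\,\mu+h\hs]}\exp\{(\mu(s-y)-s^2/2)/\hs^2\}\,ds}
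{\int_{\cY\cap(-\infty,\,y)}\exp\{(\mu(s-y)-s^2/2)/\hs^2\}\,ds}.
\]
Both integrals are positive and continuous in $\mu$. The numerator is strictly increasing and the denominator strictly decreasing. By dominated convergence, the numerator tends to zero as $\mu\downarrow y-h\hs$, and the denominator tends to zero as $\mu\uparrow\infty$. $\blacksquare$

\medskip\noindent\textbf{Proof of Theorem \ref{thm:cond}:}
Fix a lower cell $E$ of policy $d$, with coefficients $\ell,\tilde\ell,A,c$. A zero row of $A$ either makes $E$ a null event or imposes no restriction, so assume there is none. Put
\[
\hw=w=\sqrt n(c-Ap),\qquad \mu_0=\sqrt n(\tilde\ell+\ell p)\le\sqrt nL(d).
\]
Then $E=\{AX\le\hw\}$ almost surely. The substitution $s=\mu_0+\hs t$ carries $y$ to $\hT$, the set $\cY$ to $\hI$, and the law $\cN(\mu_0,\hs^2)$ to $\nu$. Thus
\begin{equation}\label{eq:pivot}
\pi_\infty(\mu_0)=\nu\big(\hI\cap(\hT,\infty)\big)/\nu(\hI).
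\end{equation}
By Lemma \ref{lem:sign}, no coordinate of $\hw-AX$ is zero w.p.a.1. So on $E$, outside an event of vanishing probability, $\hs>0$ and $y$ is interior to $\cY$. There, Lemma \ref{lem:monotone} and \eqref{eq:pivot} give, with $\kappa=\alpha$,
\[
\widehat L(d)^C_\alpha\ge\sqrt nL(d)
\ \Longrightarrow\ \widehat L(d)^C_\alpha\ge\mu_0
\ \Longrightarrow\ \pi_\infty(\mu_0)\le\kappa
\ \Longrightarrow\ \hG\le0.
\]
Apply Lemma \ref{lem:key} and sum over the finitely many cells that partition $\{d\in\cD(\hp)\}$:
\begin{equation}\label{eq:cond}
\PP\big(d\in\cD(\hp),\ \widehat L(d)^C_\alpha\ge\sqrt nL(d)\big)\le\alpha\,\PP(d\in\cD(\hp))+o(1).
\end{equation}
Adding \eqref{eq:cond} at $\alpha_1$ to its reflection at $\alpha_2$ proves the theorem. $\blacksquare$

\medskip\noindent\textbf{Proof of Theorem \ref{thm:proj}:}
The maximum \eqref{eq:max} is continuous in $S\in\cS$, so its law is weakly continuous in $S$. It is also continuous in $N$, so the support of its law is an interval and its quantile function is continuous on $(0,1)$. Weak convergence implies convergence of quantile functions at the continuity points of the limit \citep[Lemma 21.2]{vdV98}. Hence $q_\alpha$ is continuous on $\cS$, and $\hq_\alpha-q_\alpha(\Sigma)=o_p(1)$ by \eqref{eq:plugin}.

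Write $T_{d,j}$ and $\hT_{d,j}$ for $T$ and $\hT$ when $\ell=\ell_{d,j}$. Lemma \ref{lem:sign}, applied to each $q_\alpha(\Sigma)-T_{d,j}$, gives
\begin{equation}\label{eq:simul}
\PP\Big(\max_{d,j}\hT_{d,j}<\hq_\alpha\Big)
=\PP\Big(\max_{d,j}T_{d,j}\le q_\alpha(\Sigma)\Big)+o(1)\ge1-\alpha+o(1).
\end{equation}
On the first event, every $d$ satisfies $\widehat L(d)^P_\alpha=\mu_0+\hs(\hT-\hq_\alpha)<\mu_0\le\sqrt nL(d)$, where $\mu_0$, $\hs$ and $\hT$ belong to the component $\widehat j_L(d)$. $\blacksquare$

\medskip\noindent\textbf{Proof of Theorem \ref{thm:hybrid}:}
Let $\kappa=(\alpha-\beta)/(1-\beta)$, and define the events
\[
F=\{\widehat L(\hd)^H_\alpha\ge\sqrt nL(\hd)\},\qquad
R=\{\hT_{\hd,\widehat j_L(\hd)}\le\hq_\beta\}.
\]
Fix a cell $E$, with the notation used for Theorem \ref{thm:cond}. Append the row $\ell$ to $A$, the entry $q_\beta(\Sigma)\sigma$ to $w$, and the entry $\hq_\beta\hs$ to $\hw$. By \eqref{eq:plugin} and the continuity of $q_\beta$, the enlarged system satisfies the hypotheses of Lemma \ref{lem:key}.

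Since $\ell(X+\hb(t-\hT))=\hs t$, the new row restricts $\hI$ to $t\le\hq_\beta$. Thus, when $\hs>0$, the event $\{AX\le\hw\}$ becomes $E\cap R$, and the right side of \eqref{eq:pivot} becomes $\pi_{\hq_\beta}(\mu_0)$. As before, no coordinate of $\hw-AX$ is zero w.p.a.1. On $E\cap R$ this makes $y$ interior to $\cY$ and gives $\mu_0>y-\hq_\beta\hs$. By Lemma \ref{lem:monotone} and \eqref{eq:hybrid}, $F$ then implies $\pi_{\hq_\beta}(\mu_0)\le\kappa$, that is, $\hG\le0$. Lemma \ref{lem:key} yields
\[
\PP(F\cap E\cap R)\le\kappa\,\PP(E\cap R)+o(1).
\]
By Assumption \ref{ass:single}, the lower cells of all policies partition the sample space up to a null set. By \eqref{eq:simul}, $\PP(R)\ge1-\beta+o(1)$. Summing over cells,
\begin{equation}\label{eq:hyb}
\PP(F)\le1-\PP(R)+\kappa\,\PP(R)+o(1)\le1-(1-\kappa)(1-\beta)+o(1)=\alpha+o(1).
\end{equation}
This proves the theorem. $\blacksquare$

\section{Two Points Concerning the Statements}\label{app:statement}

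\subsection{The Level of the Upper Hybrid Bound}\label{app:level}

Reflecting \eqref{eq:hybrid} defines $\widehat U(d)^H_{1-\alpha_2}$ by setting a truncated normal distribution function equal to $(\alpha_2-\beta)/(1-\beta)$. HM's displayed equation for $\widehat U(d)^H_\alpha$ sets the same function equal to $(1-\alpha)/(1-\beta)$. At $\alpha=1-\alpha_2$ this is $\alpha_2/(1-\beta)$. Read literally, their bound is therefore the present one with $\alpha_2+\beta$ in place of $\alpha_2$, and Theorem \ref{thm:hybrid} gives their CI coverage of at least $1-\alpha_1-\alpha_2-\beta$.

This cannot be improved. Take one policy with $J_L=J_U=1$, $L=U=p\in\Rr$, $\hp\sim\cN(p,1/n)$ and $\hS=1$, so that $\cY=\Rr$. With $\Phi$ the standard normal distribution function, the two printed equations are
\[
\frac{\Phi(y-\mu)}{1-\beta}=\frac{1-\alpha_1}{1-\beta}
\qquad\text{and}\qquad
\frac{\Phi(y-\mu)-\beta}{1-\beta}=\frac{\alpha_2}{1-\beta}.
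\]
The CI covers exactly when $\alpha_2+\beta<\Phi(X)<1-\alpha_1$. For $\alpha_1=\alpha_2=0.025$ and $\beta=0.005$, this has probability $0.945$ for every $n$. The reflected definition is evidently the one intended.

\subsection{The Range of the Conditioning Labels}

The proof of HM's Lemma E.2 interchanges a limit with a sum over the labels, and all the labels in their Proposition 4.2 have finite range. The restriction cannot simply be dropped. Take one policy with $J_L=J_U=1$, $L=U=p=0$ and $\hS=\Sigma=1$. Cut the line at the points $\pm1/i$, $i\ge1$, and let the label be the integer index of the interval that contains $\hp$. Let $N\sim\nu$. If $N/\sqrt n$ falls in a bounded interval $[a,a']$, put $\hp=a'-(a'-a)/(n+1)$. Otherwise put $\hp=N/\sqrt n$.

Since $a'-a\le2N^2/n$, we have $X-N=o_p(1)$, and every assumption other than finiteness holds. W.p.a.1, the set $\cY=[\sqrt na,\sqrt na']$ contains $N$ and has length $o_p(1)$, and only a fraction $1/(n+1)$ of it lies above $y$. Hence $\pi_\infty(0)=o_p(1)$, and the conditional lower bound fails w.p.a.1.

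Labels that record simulation draws, as in HM's Appendix A.4, need no new argument. Let $\eta$ be independent of the data and have a fixed law. Suppose that for each value of $\eta$ there are finitely many cells, each of the form $\{A\hp\le c+n^{-1/2}g(\hS)\}$, where $g$ is continuous and the rows of $A$ are nonzero and satisfy Assumption \ref{ass:variance}. Draws $n^{-1/2}\hS^{1/2}\eta_i$ produce right-hand sides of this form. Given $\eta$, the proofs apply with
\[
w=\sqrt n(c-Ap)+g(\Sigma),\qquad \hw=\sqrt n(c-Ap)+g(\hS).
\]
So \eqref{eq:cond} and \eqref{eq:hyb} hold conditionally on $\eta$. Their terms are bounded, and Fatou's lemma gives them unconditionally.

\end{document}
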